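# A Deterministic Adversary for Sequential Prediction Under General Loss Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Haussler, Kivinen, and Warmuth showed that for a large class of loss functions $L$, the minimax regret of predicting binary outcomes with $N$ experts is asymptotically $c_L\ln N$, with an explicit constant $c_L$. We give a short, self-contained proof that uses no probability theory. Both bounds come from the shape of one curve. If the curve is concave, the learner averages the experts. If it has a strictly convex arc, an adversary repeatedly divides the experts by weight between the ends of that arc. The resulting lower bound $(c_L-\varepsilon)\ln N$ holds for every $N\ge2$ after $O(\log N)$ trials. The same adversary gives the accompanying lower bounds for losses whose regret grows with the number of trials.**

***Index Terms*— Expert advice, lower bounds, minimax regret, mixability, on-line learning.**

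## I. Introduction

Suppose that you must forecast $\ell$ bits in succession, and that $N$ experts show you their forecasts before you make each of yours. Forecasts are scored by a loss function $L$. Your *regret* is the amount by which your total loss exceeds that of the best expert. How small can you keep it if both the advice and the bits come from an opponent?

For many losses, Vovk's algorithm [4] keeps the regret below a constant times $\ln N$. The main theorem of Haussler, Kivinen, and Warmuth [3, Theorem 3.1] gives a formula for the constant and shows that no algorithm achieves a smaller one. Most of the work is in the lower bound. Following Cesa-Bianchi *et al.* [1], they draw the experts and outcomes at random. The analysis needs the Lindeberg central limit theorem, the asymptotics of Gaussian extremes, an interchange of limits and expectations, Taylor estimates, and a study of Bayes-optimal predictions.

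Vovk [5] proved that his algorithm is optimal in much more general games as $N\to\infty$. Watkins extended this to each fixed $N$ with unbounded time; see [6] and the appendix of [7]. As we recall these arguments, the first uses a randomized construction with large deviation estimates, and the second reduces to the first by merging experts along a tree. Neither is used below.

In this paper the lower bound is proved by letting the adversary keep Vovk's weights. As long as no expert holds most of the weight, the adversary splits the experts into two groups and makes the learner lose a fixed amount $\delta$ more than the weighted mixture of the experts. If this goes on to the end, the regret is at least $\delta\ell$. If it stops, some expert's share of the weight has grown from $1/N$ to nearly $1$, and this already means regret close to $c_L\ln N$. The proof needs one derivative, the minimum of a continuous function on a compact set, and a telescoping sum.

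Several ingredients are borrowed. The upper bound is Vovk's argument as presented in [3], with a shorter calculation. The remark after [3, Lemma 3.10] observes that a convex arc can make Vovk's algorithm fail in a single trial. Halving the surviving experts is used for the logarithmic loss in [3, Example 3.20]. Writing the regret as that of the mixture plus a sum of gaps is familiar from upper bounds, for instance in de Rooij *et al.* [2]. Our contribution is the weighted splitting and its stopping rule, which turn the one-trial failure of one algorithm into a sharp bound for all algorithms. We know of no earlier proof of the theorem along these lines.

Section II fixes the notation. Section III states the results and proves the main theorem in full. Section IV, which that proof does not need, recovers the other consequences of the probabilistic argument in [3].

## II. On-Line Prediction and Regret

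At trial $t=1,\dots,\ell$, a deterministic algorithm $A$ sees the experts' predictions $x_{t,1},\dots,x_{t,N}\in[0,1]$, predicts $\hat y_t\in[0,1]$, and then sees the outcome $y_t\in\{0,1\}$. A prediction $z$ costs $L_y(z)$ when the outcome is $y$. Write
$$\mathrm{Loss}(A)=\sum_{t=1}^{\ell}L_{y_t}(\hat y_t),\qquad \mathrm{Loss}(\mathcal E_i)=\sum_{t=1}^{\ell}L_{y_t}(x_{t,i}).$$
The regret is $\mathrm{Loss}(A)-\min_i\mathrm{Loss}(\mathcal E_i)$. Let $V_{L,A}(N,\ell)$ be its supremum over the trial sequences on which some expert has finite loss, and let $V_L(N,\ell)=\inf_A V_{L,A}(N,\ell)$. Algorithms may know $\ell$.

Throughout, as in [3], the functions $L_0,L_1:[0,1]\to[0,\infty]$ are continuous, and in $(0,1)$ they are finite and three times differentiable with $L_0'>0>L_1'$. The normalization $L_0(0)=L_1(1)=0$ made in [3] will not be needed. By monotonicity,
$$\text{for all } z,x\in[0,1] \text{ there is an outcome } y \text{ with } L_y(z)\ge L_y(x), \tag{2.1}$$
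namely $y=0$ if $z\ge x$ and $y=1$ otherwise.

Given a parameter $c>0$, let $p_y(z)=e^{-L_y(z)/c}$, where $e^{-\infty}=0$. The learner and the adversary both use the weights
$$w_{t,i}=\prod_{s<t}p_{y_s}(x_{s,i}),\qquad W_t=\sum_{i=1}^N w_{t,i},\qquad v_{t,i}=\frac{w_{t,i}}{W_t}.$$
We call $v_{t,i}$ the *share* of expert $i$. The loss of this expert before trial $t$ is $-c\ln w_{t,i}$. We have $W_1=N$ and, when $W_t>0$,
$$\frac{W_{t+1}}{W_t}=\sum_{i=1}^N v_{t,i}\,p_{y_t}(x_{t,i}). \tag{2.2}$$

## III. Bounds on the Minimax Regret

### A. Main Results

Following [3], define
$$S=L_0'L_1''-L_1'L_0'',\qquad R=\frac{L_0'L_1'\,(L_1'-L_0')}{S},\qquad c_L=\sup_{0<z<1}R(z).$$
If $S>0$ in $(0,1)$, then $R$ is positive and continuous there.

**Theorem 3.1:** Assume that $S>0$ in $(0,1)$ and $c_L<\infty$. Then some algorithm $A$ satisfies
$$V_{L,A}(N,\ell)\le c_L\ln N\qquad\text{for all } N,\ell\ge1. \tag{3.1}$$
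Moreover, for every $\varepsilon>0$ there is a constant $K=K(L,\varepsilon)$ such that
$$V_L(N,\ell)\ge(c_L-\varepsilon)\ln N\qquad\text{for all } N\ge2,\ \ell\ge K\ln N. \tag{3.2}$$

This contains [3, Theorem 3.1]. The lower bound there is $(c_L-o(1))\ln N$, where $N$, $\ell$, and $\ell/\ln N$ tend to infinity; the last condition is made explicit in [3, Lemma 3.16]. Order $\ln N$ trials are necessary, since always predicting $1/2$ has regret $O(\ell)$.

For example, the square loss has $R(z)=2z(1-z)$ and $c_L=1/2$. Taking $N=2$ gives $V_L(2,\ell)\to(\ln2)/2$. This limit was conjectured in [3, (3.29)], and it also follows from Watkins's theorem.

When $S$ is not everywhere positive, our adversary gives the following result, proved in Section IV-B.

**Theorem 3.2:** The following bounds hold for $N\ge2$ and $\ell\ge\ln N$, with constants depending only on $L$.

1) If $S$ has a zero in $(0,1)$, then $V_L(N,\ell)=\Omega(\ell^{1/4}(\ln N)^{3/4})$.
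2) If $S$ is negative somewhere or vanishes on an interval of positive length, then $V_L(N,\ell)=\Omega(\sqrt{\ell\ln N})$.

These are the bounds of [3, Theorem 3.3], except that the first improves on the order $\ell^{1/6}\sqrt{\ln N}$ obtained there.

### B. The Algorithm and the Upper Bound

The function $p_0$ is strictly decreasing and $p_1$ is strictly increasing. Hence
$$f(p_0(z))=p_1(z)$$
defines a continuous decreasing function $f$ on the interval $p_0([0,1])$. Both halves of Theorem 3.1 rest on its shape.

**Lemma 3.3:** Assume that $S>0$ in $(0,1)$. If $R\le c$ in $(0,1)$, then $f$ is concave. If $R>c$ on $[a,b]\subset(0,1)$, then $f$ is strictly convex on $p_0([a,b])$.

*Proof:* In $(0,1)$ we have $-f'(p_0)=-p_1'/p_0'=(-L_1'/L_0')\,e^{(L_0-L_1)/c}$. Therefore
$$\frac{d}{dz}\ln\bigl(-f'(p_0(z))\bigr)=\frac{S}{L_0'L_1'}+\frac{L_0'-L_1'}{c}=(L_0'-L_1')\Bigl(\frac1c-\frac1R\Bigr).$$
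Here $L_0'-L_1'>0$, and $p_0$ is decreasing. So $f'$ is nonincreasing in the first case and strictly increasing on $p_0([a,b])$ in the second. Concavity extends to the endpoints by continuity. □

*Proof of (3.1):* Take $c=c_L$, and let $A$ predict the value $\hat y_t$ for which
$$p_0(\hat y_t)=\sum_i v_{t,i}\,p_0(x_{t,i}).$$
Applying the concave function $f$ gives $p_1(\hat y_t)\ge\sum_i v_{t,i}\,p_1(x_{t,i})$. By (2.2), $W_{t+1}\le W_t\,p_{y_t}(\hat y_t)$ for either outcome. (If $W_t=0$, any prediction satisfies this.) Thus for every $i$,
$$e^{-\mathrm{Loss}(\mathcal E_i)/c}\le W_{\ell+1}\le Ne^{-\mathrm{Loss}(A)/c},$$
and taking logarithms gives (3.1). □

### C. The Lower Bound

The adversary has a parameter $c>0$, a threshold $0<\theta<1$, and two predictions $0<a<b<1$. Define
$$\Delta_y(\lambda)=-c\ln\bigl(\lambda p_y(a)+(1-\lambda)p_y(b)\bigr),\qquad \Lambda=\Bigl[\frac{1-\theta}2,\frac{1+\theta}2\Bigr],$$
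and define the *gap*
$$\delta=\min_{\lambda\in\Lambda,\ z\in[0,1]}\ \max_{y\in\{0,1\}}\bigl(L_y(z)-\Delta_y(\lambda)\bigr). \tag{3.3}$$
By continuity and compactness, the minimum is attained. It is finite, and it does not depend on $N$ or $\ell$.

**Lemma 3.4:** If $\delta\ge0$, then for all $N$ and $\ell$, every algorithm can be forced to have regret at least
$$\min\{\delta\ell,\ c\ln(\theta N)\}.$$

*Proof:* As long as all shares are at most $\theta$, the adversary plays trial $t$ as follows. It takes the shortest initial segment of the list of experts whose total share $\lambda$ is at least $(1-\theta)/2$. The last expert in the segment adds at most $\theta$, so $\lambda\in\Lambda$. The experts in the segment predict $a$, and the others predict $b$. After seeing $\hat y_t$, the adversary uses (3.3) and (2.2) to choose $y_t$ with
$$L_{y_t}(\hat y_t)\ge\delta+\Delta_{y_t}(\lambda)=\delta+c\ln\frac{W_t}{W_{t+1}}.$$

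Suppose that this phase lasts $k$ trials, where $0\le k\le\ell$, and let $j$ be an expert with the largest share at its end. So far the algorithm has lost at least $\delta k+c\ln(N/W_{k+1})$, and expert $j$ has lost $-c\ln w_{k+1,j}$. The difference is at least
$$\delta k+c\ln(Nv_{k+1,j}).$$
Both terms are nonnegative, since $v_{k+1,j}\ge1/N$. If $k=\ell$, the first term is $\delta\ell$. If $k<\ell$, then $v_{k+1,j}>\theta$, and the second term exceeds $c\ln(\theta N)$.

In any remaining trials the experts predict arbitrarily in $\{a,b\}$. By (2.1), the adversary can choose each outcome so that the algorithm loses at least as much as expert $j$. □

*Proof of (3.2):* Choose $0<\alpha<1$ with $\alpha^2c_L\ge c_L-\varepsilon$, and set $c=\alpha c_L$ and $\theta=2^{\alpha-1}$. Since $R$ is continuous and $c<c_L$, there are $0<a<b<1$ with $R>c$ on $[a,b]$.

We check that $\delta>0$. Let $\lambda\in\Lambda$ and $z\in[0,1]$. If $L_0(z)\le\Delta_0(\lambda)$, then $p_0(z)\ge\lambda p_0(a)+(1-\lambda)p_0(b)$. Since $f$ is decreasing, and strictly convex on $p_0([a,b])$ by Lemma 3.3,
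$$p_1(z)\le f\bigl(\lambda p_0(a)+(1-\lambda)p_0(b)\bigr)<\lambda p_1(a)+(1-\lambda)p_1(b).$$
That is, $L_1(z)>\Delta_1(\lambda)$. The maximum in (3.3) is therefore positive at every point, and so $\delta>0$.

For $N\ge2$ we have $\theta N\ge N^\alpha$. Lemma 3.4 now gives
$$V_L(N,\ell)\ge\min\{\delta\ell,\ \alpha^2c_L\ln N\},$$
which implies (3.2) with $K=c_L/\delta$. □

This completes the proof of Theorem 3.1.

## IV. Other Uses of the Adversary

### A. Predetermined Experts and Randomized Algorithms

It is remarked in [3] that the asymptotic lower bound remains true if all the advice is announced before the first trial. We recover this with the product construction of [3, Lemma 3.21].

**Corollary 4.1:** Let $L$ and $K$ be as in Theorem 3.1, with $0<\varepsilon<c_L$. Let $N\ge2$, $n=\lfloor\log_2N\rfloor$, $m=\lceil K\ln2\rceil$, and $\ell\ge nm$. There is a fixed table of experts' predictions on which every algorithm has regret at least $(c_L-\varepsilon)\ln(N/2)$ for some outcome sequence.

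*Proof:* With two experts, the initial segment in Lemma 3.4 always consists of the first expert, because $0<\lambda<1$. Thus the constant experts $a$ and $b$ suffice to force regret $(c_L-\varepsilon)\ln2$ in $m$ trials.

Divide the first $nm$ trials into $n$ blocks of length $m$. For each word in $\{a,b\}^n$, let one expert predict its $r$th letter throughout block $r$. Fill the rest of the table with $a$. Choose the outcomes by restarting the two-expert adversary in each block.

Some expert predicts the better letter in every block. The algorithm's loss exceeds this expert's by at least $n(c_L-\varepsilon)\ln2\ge(c_L-\varepsilon)\ln(N/2)$. By (2.1), this difference can be preserved in the remaining trials. □

Under the assumptions of Theorem 3.1, randomization does not help the learner either. Take $c=c_L$, and replace a random prediction $Z$ by the number $z$ with $p_0(z)=\mathrm E[p_0(Z)]$. Concavity of $f$ and of the logarithm gives $L_y(z)\le-c\ln\mathrm E[p_y(Z)]\le\mathrm E[L_y(Z)]$ for both outcomes. Hence (3.2) and Corollary 4.1 also hold for expected regret.

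### B. Regret That Grows With the Number of Trials

Lemma 3.4 makes no assumption on $S$. To prove Theorem 3.2, we apply it with a large $c$ and estimate the gap.

*Proof of Theorem 3.2:* Fix an interval $[a,a+h_0]\subset(0,1)$ with $h_0>0$. In Part 1 choose it with $S(a)=0$, and in Part 2 with $S\le0$ throughout. On this interval $|L_0'|$ and $|L_1'|$ are bounded above and away from zero.

Let $b=a+h$ with $0<h\le h_0$, and let $c\ge1$. Take $\theta=3/4$, so that $\ln(\theta N)\ge\frac12\ln N$. The positive constants $C,\kappa,M$ below depend only on $L$ and the fixed interval. For $\lambda\in\Lambda$, write $\mu_y=\lambda L_y(a)+(1-\lambda)L_y(b)$.

First we compare $\mu_y$ with the learner's loss. Suppose that $S\le\sigma$ on $[a,b]$, where $\sigma\ge0$. The function $g$ defined by $g(L_0(z))=L_1(z)$ has $g''(L_0(z))=S(z)/L_0'(z)^3$. Let $x\in[a,b]$ satisfy $L_0(x)=\mu_0$. The error formula for linear interpolation gives, for some $\xi\in[L_0(a),L_0(b)]$,
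$$\mu_1-L_1(x)=\tfrac12\lambda(1-\lambda)\bigl(L_0(b)-L_0(a)\bigr)^2g''(\xi)\le C\sigma h^2.$$
By (2.1), every $z\in[0,1]$ therefore has $L_y(z)\ge\mu_y-C\sigma h^2$ for some $y$.

Next we compare $\mu_y$ with $\Delta_y(\lambda)$. With $u=(L_y(b)-L_y(a))/c$,
$$\mu_y-\Delta_y(\lambda)=c\ln\bigl(\lambda e^{(1-\lambda)u}+(1-\lambda)e^{-\lambda u}\bigr).$$
As a function of $u$, the logarithm and its first derivative vanish at $0$. Its second derivative has a positive lower bound for $\lambda\in\Lambda$ and bounded $u$. In our case $|u|$ is bounded and is at least a constant times $h/c$. Hence $\mu_y-\Delta_y(\lambda)\ge\kappa h^2/c$ for both outcomes. The two comparisons together give
$$\delta\ge h^2(\kappa/c-C\sigma).$$

In Part 1, $S$ is differentiable and $S(a)=0$, so we may take $\sigma=Mh$. Let $h=\gamma/c$, where $\gamma=\min\{h_0,\kappa/(2CM)\}$. Lemma 3.4 yields
$$V_L(N,\ell)\ge\min\Bigl\{\frac{\kappa\gamma^2\ell}{2c^3},\ \frac c2\ln N\Bigr\},$$
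and we choose $c=(\ell/\ln N)^{1/4}$.

In Part 2, take $\sigma=0$ and $h=h_0$. Lemma 3.4 yields
$$V_L(N,\ell)\ge\min\Bigl\{\frac{\kappa h_0^2\ell}{c},\ \frac c2\ln N\Bigr\},$$
and we choose $c=(\ell/\ln N)^{1/2}$. □

## V. Further Work

We have not optimized the dependence of $K$ on $\varepsilon$. Letting $a$ and $b$ vary with the shares might give the exact rate at which $V_L(N,\ell)$ approaches $c_L\ln N$.

If $S>0$ but $c_L=\infty$, as in [3, Example 3.4], the argument of Section III-C gives a positive gap for every $c>0$. Hence $V_L(N,\ell)/\ln N\to\infty$ as $\ell/\ln N\to\infty$. It would be interesting to know whether Lemma 3.4, with its parameters optimized, gives the correct order of growth for such losses.
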